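\documentclass{article}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{invariant}[theorem]{Invariant}
\newtheorem{example}[theorem]{Example}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bB}{\mathbf{B}}

\title{EFX and PO Allocations for Bivalued Chores:\\ The Threshold Is Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the ratios $k>1$ for which additive chores with costs in $\{1,k\}$ always admit an allocation that is EFX and Pareto optimal (PO).
For an arbitrary number of agents, existence was known only for $k=2$ (Lin, Wu and Zhou, 2025), and there are counterexamples for $k>3$ (He and Tao, 2026).
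We show that for every real $k\le 3$, an EFX and fractionally Pareto optimal (fPO) allocation exists and can be computed in polynomial time.
For $2<k\le 3$, even the existence of EFX allocations was open.
For every fixed $k>3$, we show that deciding whether an EFX and PO allocation exists is NP-hard.
These results yield a complete list of the sets of cost values that guarantee EFX and fPO allocations.
They also show that $k/3$ is the best approximation of EFX compatible with PO when $3<k\le(3+\sqrt{21})/2$.
\end{abstract}

\section{Introduction}

Suppose that $m$ indivisible chores must be divided among $n$ agents with additive costs.
An allocation is envy-free up to any item (EFX) if no agent envies another once an arbitrary item is removed from her own bundle.
It is Pareto optimal (PO) if the cost of one agent cannot be lowered without raising the cost of another, and fractionally Pareto optimal (fPO) if this is impossible even when items may be split.
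The weaker fairness notion EF1, in which the removed item may be chosen, can always be combined with fPO~\cite{Mahara}.
For EFX, a $2$-approximation always exists~\cite{GM}, but He and Tao~\cite{HT} showed that exact EFX can be unattainable with four agents and three cost values.

This makes bi-valued instances the natural place to look for positive results.
If one of the two values is zero, then EFX and PO allocations exist~\cite{TWYZ}.
Otherwise the costs can be scaled to $\{1,k\}$ with $k>1$.
In this setting EFX and PO allocations exist for three agents~\cite{GMQ23} and for $m\le 2n$~\cite{GMQ25}.
Without restrictions on $n$ and $m$, Garg et al.~\cite{GMQ25} obtained $3$-EFX and PO.
Lin, Wu and Zhou~\cite{LWZ} improved the factor to $2-1/k$, and obtained exact EFX and PO for $k=2$.
He and Tao~\cite{HT} then showed that EFX and PO are incompatible whenever $n\ge4$ and $k>\lceil n/2\rceil+1$.
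They also proved that EFX alone is attainable for four bi-valued agents, and observed that a variant of round-robin gives EFX alone when $k\le2$.

Thus $k=2$ has been the only ratio known to guarantee EFX and PO.
To our knowledge, no ratio $k>2$ was known to guarantee even EFX for five or more agents (see also~\cite{DDI,LWZ26}).

\subsection{Our Results and Techniques}

Our main result covers every ratio that the counterexamples leave open.

\medskip\noindent
{\bf Result 1} (Theorems~\ref{thm:two} and~\ref{thm:three}){\bf.}
{\em For every real $1<k\le3$, every $\{1,k\}$-instance admits an EFX and fPO allocation, which can be computed in polynomial time.}
\medskip

The approach of~\cite{LWZ} starts from a complete EF1 equilibrium and repairs it.
This becomes difficult for $k>2$.
A repair can leave an agent with only large items, and can create envy from an agent who has no large item to give away.

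We instead treat the number of items as a variable.
We fix a balanced assignment of items to agents who find them small, and represent large items by empty \emph{slots}.
We then construct a family of fair and efficient configurations whose total sizes cover an interval containing $m$.
Any member of total size $m$ gives the desired allocation.
Consecutive members need not resemble each other, so repairs do not accumulate and most groups of agents can be treated independently.
The groups and the efficiency certificate follow earlier work on bi-valued chores~\cite{EPS,GMQ22,WZZ,ZW}.
Exchanging a large item for small ones is the basic operation of~\cite{LWZ}, and is related to the chore swaps of~\cite{GMQ25}.

Our second result shows that three is also the computational threshold.

\medskip\noindent
{\bf Result 2} (Theorem~\ref{thm:hard} and Corollary~\ref{cor:approx}){\bf.}
{\em For every fixed $k>3$ and $1\le\beta<\min\{k/3,\,1+1/k\}$, it is NP-hard to decide whether a $\{1,k\}$-instance admits a $\beta$-EFX and PO allocation.
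A $(k/3)$-EFX and fPO allocation can be computed in polynomial time, and this factor is optimal for $3<k\le(3+\sqrt{21})/2\approx3.79$.}
\medskip

The reduction uses pairs of agents from the four-agent example of~\cite{HT} as gadgets.
Together with the binary case~\cite{TWYZ} and a three-item example, our results give the following classification.

\medskip\noindent
{\bf Result 3} (Theorem~\ref{thm:class}){\bf.}
{\em Let $V\subseteq[0,\infty)$ have at least two elements. All additive instances with item costs in $V$ admit EFX and fPO allocations if and only if $V=\{a,b\}$ with $a=0<b$ or $0<a<b\le3a$.}
\medskip

We do not settle whether EFX alone is always attainable for $k>3$.

\subsection{Other Related Work}

\paragraph{Other Classes of Chores.}
EFX allocations exist when $m\le2n$, and when all agents but one rank the items identically~\cite{KMS}.
For two types of chores, EFX allocations exist but may be incompatible with fPO~\cite{ALRS}.
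Davidiuk et al.~\cite{DDI} showed that in this case EFX is compatible with PO if all costs are positive.

\paragraph{Bi-valued Goods.}
No threshold appears for goods. With two positive values, EFX and PO allocations exist for every ratio~\cite{ABFHV} and can be computed in polynomial time~\cite{GM23}.

\section{Preliminary}

Let $N$ be a set of $n$ agents and $M$ a set of $m$ items.
Agent $i$ has an additive cost function $c_i$ with non-negative values.
An allocation $\bX=(X_i)_{i\in N}$ is a partition of $M$.
We write $X-e$ for $X\setminus\{e\}$.

\begin{definition}[$\beta$-EFX]
For $\beta\ge1$, an allocation $\bX$ is $\beta$-EFX if $c_i(X_i-e)\le\beta\cdot c_i(X_j)$ for all $i,j\in N$ and $e\in X_i$. It is EFX if it is $1$-EFX.
\end{definition}

\begin{definition}[PO and fPO]
One allocation dominates another if it gives no agent a higher cost and gives some agent a lower cost.
An allocation is PO if no allocation dominates it. It is fPO if no fractional allocation dominates it, where costs are extended linearly.
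\end{definition}

In a $\{1,k\}$-instance, item $e$ is \emph{small} for agent $i$ if $c_i(e)=1$, and \emph{large} for her if $c_i(e)=k$.

\paragraph{Assignments and Groups.}
An \emph{assignment} $\bY$ gives the agents disjoint sets $Y_i$ such that every item of $Y_i$ is small for $i$.
We call $|Y_i|$ the \emph{load} of $i$.
For $i\ne j$, we draw an arc $i\to j$ if $Y_j$ contains an item that is small for $i$.
To \emph{shift} along a simple path, each agent on the path except the last takes one such item from her successor.
The load of the first agent increases by one, that of the last decreases by one, and all other loads are unchanged.

Start with any assignment of all the items that are small for at least one agent.
While there is a path from some $i$ to some $j$ whose load is larger by at least two, shift along it.
Each shift decreases the sum of squared loads, so there are at most $m^2$ shifts.
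We fix the resulting \emph{base assignment} $\bB$. It satisfies
\begin{equation}\label{eq:base}
|B_j|\le|B_i|+1\quad\text{whenever $j$ is reachable from $i$ in $\bB$.}
\end{equation}
Every agent counts as reachable from herself.
The \emph{group} $N_b$ consists of the agents $i$ for which the largest load reachable from $i$ in $\bB$ equals $b$.
The following is immediate from~\eqref{eq:base} and this definition.

\begin{lemma}\label{lem:groups}
Every $i\in N_b$ has $|B_i|\in\{b-1,b\}$.
If $i\in N_a$ and $j\in N_b$ with $a<b$, then all items of $B_j$ are large for $i$.
\end{lemma}

\begin{definition}[Configuration]
A configuration consists of a set $U\subseteq N$ of \emph{unraised} agents, an assignment $\bY$, and an integer number $h_i\ge0$ of \emph{slots} for each agent, such that:
\begin{itemize}
\item no arc of $\bB$ leaves $U$;
\item the sets $Y_i$ with $i\in U$ partition $L=\bigcup_{i\in U}B_i$;
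\item every \emph{raised} agent $i\notin U$ has $Y_i\subseteq B_i$ and $h_i=0$.
\end{itemize}
The \emph{size} of agent $i$ is $s_i=|Y_i|+h_i$, and the \emph{total} of the configuration is $\sum_i s_i$.
\end{definition}

If the total is $m$, there are exactly as many slots as unassigned items.
Placing one unassigned item in each slot, in any way, gives an allocation that we call a \emph{realization}.

\begin{lemma}\label{lem:fpo}
In a configuration, all items of $M\setminus L$ are large for all unraised agents. If the total is $m$, then every realization is fPO, for every value of $k>1$.
\end{lemma}
\begin{proof}
An item outside $L$ either is large for everyone or belongs to $B_j$ for a raised agent $j$. As no arc of $\bB$ leaves $U$, the first claim follows.

Give weight $1$ to unraised agents and weight $k$ to raised agents.
An item of $L$ has weighted cost at least $1$ for every agent, and exactly $1$ for its owner.
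An item outside $L$ has weighted cost at least $k$ for every agent, and exactly $k$ for its owner.
So the realization minimizes the weighted sum of costs over all fractional allocations, and is therefore fPO.
\end{proof}

In market terms, a realization is an equilibrium with payment $1$ on $L$ and payment $k$ elsewhere.

We say that $i$ \emph{trades for $t$ items} with $j$ if $i$ takes $t$ items of $Y_j$ that are small for her and hands one of her slots to $j$.
A trade between unraised agents gives a configuration with the same total.

\section{EFX and fPO Allocations for \texorpdfstring{$k\le2$}{k at most 2}}\label{sec:two}

For $k\le2$ we can keep all bundle sizes within one of each other.
Write $m=qn+\rho$ with $0\le\rho<n$, and sort the agents by non-increasing base load.
The first $\rho$ agents are \emph{long} and have size $s_i=q+1$. The others are \emph{short} and have size $s_i=q$.
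Let $Y_i$ consist of $\min\{s_i,|B_i|\}$ items of $B_i$, and let $h_i=s_i-|Y_i|$.
Let $U$ be the set of agents reachable in $\bB$ from an agent with a slot.

To see that this is a configuration, suppose that $|B_i|<s_i$ and $|B_j|>s_j$.
Then $|B_i|\le q<|B_j|$, so $j$ precedes $i$ and $s_j\ge s_i$.
Hence $|B_j|\ge|B_i|+2$, and $j$ is not reachable from $i$ by~\eqref{eq:base}.
Thus $Y_j=B_j$ for all $j\in U$, as required.

If $\rho\ge1$, let $\ell$ be the base load of the last long agent.
While there are a long agent $i$ with a slot and a short agent $j$ such that $|Y_i|=|Y_j|=\ell$ and $i\to j$, let $i$ trade for one item with $j$.
Every agent trades at most once. Hence $i\to j$ is an arc of $\bB$, and both agents lie in $U$.
We call a realization of the final configuration a \emph{balanced allocation}.

\begin{theorem}\label{thm:two}
For $1<k\le2$, a balanced allocation is EFX and fPO, and can be computed in polynomial time.
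\end{theorem}
\begin{proof}
By Lemma~\ref{lem:fpo}, only EFX needs proof. Fix agents $i\neq j$, and let $y_i,y_j$ be their final loads.
If $h_i=0$, then removing an item leaves $i$ with cost $s_i-1\le s_j\le c_i(X_j)$.
So assume $h_i\ge1$, which implies $i\in U$.
Let $x$ be the number of items of $X_j$ that are small for $i$. By Lemma~\ref{lem:fpo} they all lie in $Y_j$, so $x\le y_j$.
We have $c_i(X_i)=ks_i-(k-1)y_i$ and $c_i(X_j)=ks_j-(k-1)x$.
Thus $i$ is EFX towards $j$ whenever
\begin{equation}\label{eq:bal}
(k-1)(x-y_i)\le1+k(s_j-s_i).
\end{equation}

Suppose that $i$ is long and $j$ is short, so that $x\le y_j\le\ell\le y_i$.
If $y_i=0$, then removing an item leaves $i$ with cost $kq=c_i(X_j)$.
Otherwise $x\le y_i-1$, because no further trade is possible, and~\eqref{eq:bal} holds.

In the remaining cases $s_j\ge s_i$, so we may assume $x\ge1$.
Every item of $Y_j$ comes from a base bundle of size $|B_j|$. Hence $|B_j|\le|B_i|+1$ by~\eqref{eq:base}.
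\begin{itemize}
\item If both agents are long, then $y_i\ge|B_i|\ge\ell$ and $y_j\le\max\{|B_j|,\ell+1\}\le y_i+1$.
\item If both are short, then $y_j\le|B_j|$. Either $y_i=|B_i|$, or $y_i=\ell-1$ and $y_j\le\ell$. Again $y_j\le y_i+1$.
\item If $i$ is short and $j$ is long, then $y_j-y_i\le(|B_j|+1)-(|B_i|-1)\le3$.
\end{itemize}
Since $k-1\le1$ and $3(k-1)\le1+k$, inequality~\eqref{eq:bal} holds in each case.
\end{proof}

The same construction handles instances with few items. Let $w$ be the number of agents with $|B_i|\ge2$.

\begin{lemma}\label{lem:few}
If $m<n+w$, then a balanced allocation is EFX and fPO for every $k>1$.
\end{lemma}
\begin{proof}
If $m<n$, every bundle has at most one item.
Otherwise $q=1$ and $\rho<w$. Then no bundle is empty, and every long agent holds two items that are small for her. In both cases EFX holds, and Lemma~\ref{lem:fpo} gives fPO.
\end{proof}

\section{EFX and fPO Allocations for \texorpdfstring{$2\le k\le3$}{k between 2 and 3}}\label{sec:three}

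Throughout this section we assume $2\le k\le3$.

\paragraph{High Level Idea.}
We split the unraised agents into \emph{blocks} of consecutive groups, and move base items only within a block.
For each block we construct fair states for a range of totals.
A group with large loads forms a block by itself, and none of its agents ever loses all her small items.
In the groups $N_0,\dots,N_3$ some agents may be left with only slots.
For these groups we add slots one at a time until every agent has size at least two, while keeping her cost after the removal of any item at most $k$.
They can then stay fixed while the other blocks grow.

\subsection{Fair States}

A \emph{state} of a block $C$ is an assignment of all items of $\bigcup_{i\in C}B_i$ to $C$, together with slots for the agents of $C$.
Its total is $\sum_{i\in C}s_i$.
Arcs and paths in a state refer to its current assignment, and use only agents of $C$.
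The \emph{type} of agent $i$ is the pair $(|Y_i|,h_i)$. Her \emph{earning} and \emph{reduced earning} are
\[
p_i=|Y_i|+kh_i,\qquad
r_i=\begin{cases}p_i-1&\text{if }Y_i\ne\emptyset,\\ p_i-k&\text{if }Y_i=\emptyset.\end{cases}
\]
We say that $i$ \emph{covers} $j$ if every item of $Y_j$ is small for $i$.

\begin{definition}[Fair State]
A state of $C$ is fair if for all $i,j\in C$ we have $r_i\le p_j+k-1$, and moreover $r_i\le p_j$ whenever $i$ covers $j$.
\end{definition}

To \emph{lift} a state by an integer $a\ge0$ is to give $a$ more slots to each of its agents. This adds $ak$ to every $p_i$ and $r_i$, so it preserves fairness.
We call one block \emph{higher} than another if its groups have larger indices.

\begin{lemma}\label{lem:glue}
Consider a configuration of total $m$ in which $U=N_0\cup\dots\cup N_R$ is split into blocks, each in a fair state. Suppose that:
\begin{enumerate}
\item[(G1)] $r_i\le p_j$ whenever $i$ lies in a higher block than $j$;
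\item[(G2)] for some integer $\sigma$, every agent has $s_i\ge\sigma$, every unraised agent has $r_i\le k\sigma$, and every raised agent has $s_i\le\sigma+1$.
\end{enumerate}
Then every realization is EFX and fPO.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:fpo} gives fPO.
A raised agent holds only small items, so her cost after any removal is at most $\sigma$, while every bundle costs her at least $\sigma$.

For an unraised agent $i$, the cost after any removal is at most $r_i$.
If $j$ is in the same block, then $c_i(X_j)\ge p_j$, and $c_i(X_j)\ge p_j+k-1$ unless $i$ covers $j$. So fairness gives $r_i\le c_i(X_j)$.
If $j$ is in a lower block, then $r_i\le p_j\le c_i(X_j)$ by (G1).
If $j$ is in a higher block or is raised, then all of $X_j$ is large for $i$ by Lemmas~\ref{lem:groups} and~\ref{lem:fpo}. Hence $c_i(X_j)=ks_j\ge k\sigma\ge r_i$.
\end{proof}

\subsection{Groups with Large Loads}

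\begin{lemma}\label{lem:repair}
Let $\ell\ge2$, and consider a state whose types are among
\[
(\ell,0),\quad(\ell+1,0),\quad(\ell-1,1),\quad(\ell,1).
\]
Assume that $\ell\ge3$ or that type $(\ell,0)$ is absent.
Then we can compute in polynomial time a fair state with the same total, all earnings in $[\ell,\ell+k]$, and all sizes at least $\ell-1$.
If type $(\ell,0)$ is absent from the input, then all sizes are at least $\ell$.
\end{lemma}
\begin{proof}
While there is a path from an agent $i$ of type $(\ell,1)$ to an agent $j$ of type $(\ell,0)$, shift along it and move the slot of $i$ to $j$.
Their types become $(\ell+1,0)$ and $(\ell-1,1)$, and no other type changes.

When no such path remains, let $K$ be the set of agents reachable from an agent of type $(\ell,1)$.
No agent in $K$ has type $(\ell,0)$, and no agent outside $K$ has type $(\ell,1)$.
Moreover, every item assigned outside $K$ is large for every agent in $K$.
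Keep $K$ fixed and apply the following trades as long as possible.
\begin{itemize}
\item If $i\in K$ of type $(\ell,1)$ covers $j\in K$ of type $(\ell+1,0)$, then $i$ trades for two items with $j$. Their types become $(\ell+2,0)$ and $(\ell-1,1)$.
\item If $i\notin K$ of type $(\ell-1,1)$ covers $j\notin K$ of type $(\ell,0)$, then $i$ trades for two items with $j$. Their types become $(\ell+1,0)$ and $(\ell-2,1)$.
\end{itemize}
Every shift and trade reduces the number of agents whose type is $(\ell,0)$ or $(\ell,1)$, so there are at most $n$ operations.
The trades move no item between $K$ and its complement.
Writing $u_i=p_i-\ell$, the possible final types are as follows.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
type&$(\ell,0)$&$(\ell-2,1)$&$(\ell+1,0)$&$(\ell-1,1)$&$(\ell+2,0)$&$(\ell,1)$\\
\midrule
$u_i$&$0$&$k-2$&$1$&$k-1$&$2$&$k$\\
location&outside $K$&outside $K$&either&either&in $K$&in $K$\\
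\bottomrule
\end{tabular}
\end{center}
Since $2\le k\le3$, the values $u_i$ are listed in non-decreasing order.
Type $(\ell-2,1)$ arises only from type $(\ell,0)$.
This proves the bounds on earnings and sizes, and shows that all loads are positive.
In particular $r_i=p_i-1\le p_j+k-1$ for all $i,j$.

Suppose that $i$ covers $j$ and $r_i>p_j$, that is, $u_i>u_j+1$.
If $i\in K$, then $j\in K$ because $Y_j\ne\emptyset$. The table then forces $i$ to have type $(\ell,1)$ and $j$ to have type $(\ell+1,0)$.
If $i\notin K$, then $u_i\le k-1$. The table then forces $j$ to have type $(\ell,0)$ and $i$ to have type $(\ell-1,1)$.
In both cases another trade is possible, a contradiction.
\end{proof}

Let $d_b$ be the number of agents in $N_b$ with base load $b-1$.
For an integer $Q$, which we call the \emph{level}, put
\[
\pi_b(Q)=b+(Q-b)k,\qquad\text{so that}\qquad\pi_{b-1}(Q)=\pi_b(Q)+k-1.
\]

\begin{corollary}\label{cor:upper}
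Let $3\le b\le Q$. We can compute in polynomial time a fair state of $N_b$ with each of the following specifications.
\begin{enumerate}
\item[(a)] Total $Q|N_b|$, with $p_i\ge\pi_b(Q)-1$, $r_i\le\pi_{b-1}(Q)-1$ and $s_i\ge Q-1$ for all $i$.
\item[(b)] If $b\ge4$: any total from $Q|N_b|-d_b$ to $Q|N_b|$, with $p_i\ge\pi_b(Q)-1$, $r_i\le\pi_{b-1}(Q)-1$ and $s_i\ge Q-2$ for all $i$.
\item[(c)] Any total from $Q|N_b|$ to $(Q+1)|N_b|-d_b$, with $p_i\ge\pi_b(Q)$, $r_i\le\pi_{b-1}(Q)$ and $s_i\ge Q-1$ for all $i$.
\end{enumerate}
\end{corollary}
\begin{proof}
Start from $\bB$, whose total on $N_b$ is $b|N_b|-d_b$.
For (a), give one slot to every agent of load $b-1$. For (b), give one slot to each of the required number of these agents.
In both cases apply Lemma~\ref{lem:repair} with $\ell=b-1$, noting that type $(\ell,0)$ is absent in (a).
For (c), give one slot to every agent of load $b-1$ and to each of the required number of agents of load $b$, and apply the lemma with $\ell=b$.
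Finally, lift by $Q-b$ and use $r_i\le p_i-1$.
\end{proof}

\subsection{Groups with Small Loads}

We now work with states that use the following six types.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
type&$(1,0)$&$(0,1)$&$(2,0)$&$(1,1)$&$(0,2)$&$(3,0)$\\
\midrule
$p_i$&$1$&$k$&$2$&$k+1$&$2k$&$3$\\
$r_i$&$0$&$0$&$1$&$k$&$k$&$2$\\
\bottomrule
\end{tabular}
\end{center}

\begin{invariant}[Stability]\label{inv:stable}
Every agent has one of these six types, and:
\begin{enumerate}
\item[(S1)] no agent of type $(1,1)$, $(0,2)$ or $(3,0)$ covers an agent of type $(1,0)$;
\item[(S2)] no agent of type $(1,1)$ or $(0,2)$ covers an agent of type $(2,0)$.
\end{enumerate}
\end{invariant}

We call such a state \emph{stable}.
A stable state is fair.
Indeed, $r_i\le k\le p_j+k-1$ always holds. Since $k\le3$, only types $(1,0)$ and $(2,0)$ can have earning below $k$, and (S1) and (S2) handle these.

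Algorithm~\ref{alg:climb} adds slots to a stable state. It uses the following operation on an agent $i$ of type $(1,1)$, which we call \emph{settling} $i$.
\begin{itemize}
\item If $i$ covers an agent $j$ of type $(1,0)$, she trades for one item with $j$. Their types become $(2,0)$ and $(0,1)$.
\item Otherwise, if $i$ covers an agent $j$ of type $(2,0)$, she trades for two items with $j$. Their types become $(3,0)$ and $(0,1)$.
\item Otherwise, nothing changes.
\end{itemize}

\begin{algorithm}[htbp]
\caption{Adding slots to a stable state}\label{alg:climb}
\KwIn{A stable state of a block $C$}
\While{true}{
\uIf{some agent $i$ has type $(1,0)$}{
give $i$ a new slot and settle $i$\;}
\uElseIf{some $i$ of type $(0,1)$ covers some $j$ of type $(2,0)$}{
move one item from $j$ to $i$ and give $j$ a new slot\;
settle $i$, and then settle $j$\;}
\uElseIf{some agent $i$ has type $(0,1)$}{
give $i$ a new slot\;}
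\uElseIf{there is a path between two distinct agents of type $(2,0)$}{
shift along a shortest such path, and let $j$ be its last agent\;
give $j$ a new slot and settle $j$\;}
\Else{\Return the current state\;}
}
\end{algorithm}

For an assignment or a state $Z$, let $w(Z)$ be the number of its agents with load at least two.

\begin{lemma}\label{lem:climb}
Algorithm~\ref{alg:climb} returns after at most $2|C|$ complete iterations.
Each of them maintains Invariant~\ref{inv:stable}, increases the total by one, decreases $w(\cdot)$ by at most one, and ends with no new agent of type $(1,0)$.
In the returned state all sizes are at least two, and there is no path between two distinct agents of type $(2,0)$.
\end{lemma}
\begin{proof}
Call an agent a \emph{violator} if she is the covering agent in a violation of (S1) or (S2).
Suppose that all violators lie in a set $W$ of agents of type $(1,1)$, and that we settle $i\in W$.
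We claim that all violators then lie in $W\setminus\{i\}$.
The order of the cases ensures that $i$ is not a violator. Her partner $j$, if there is one, has type $(0,1)$ and is not a violator either.
The only possible new agent of type $(1,0)$ or $(2,0)$ is $i$, in the first case.
She then holds the former item of $j$. By (S1), this item is large for every agent outside $W$ of type $(1,1)$ or $(0,2)$. This proves the claim.

To maintain stability, it therefore suffices to check that, before settling begins, only the agents to be settled can be violators.
In the first two branches this is clear, because the only agents who change get type $(1,1)$.
In the third branch, $i$ gets type $(0,2)$. As the first two branches did not apply, there is no agent of type $(1,0)$, and $i$ covers no agent of type $(2,0)$.
In the fourth branch, the ends of the path get types $(3,0)$ and $(1,1)$, and there is no agent of type $(1,0)$.
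The inner agents keep their types, and none has type $(2,0)$ because the path is shortest.
So all remaining agents of type $(2,0)$ keep their items, and only $j$ can be a violator.

Each iteration adds one slot, and a stable state has at most $2|C|$ slots.
Settling never decreases $w(\cdot)$, and the rest of an iteration decreases it by at most one.
The remaining statements follow from the description of the algorithm.
\end{proof}

\begin{example}
The four-agent instance of~\cite{HT} has two pairs of agents. Each pair has three items that are small for that pair only, and three more items are large for everyone, so $m=9$.
In $\bB$ each pair has types $(2,0)$ and $(1,0)$, and the total is $6$.
Two iterations turn both pairs into $(0,1)$ and $(3,0)$.
The third turns one agent into $(0,2)$ and reaches total $9$.
After removing an item, this agent has cost $k$, while her partner's bundle costs her $3$. The realization is EFX because $k\le3$.
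\end{example}

\paragraph{The Two Runs.}
Let $D=N_0\cup N_1\cup N_2$ and $E=D\cup N_3$. We run Algorithm~\ref{alg:climb} twice.
\begin{itemize}
\item The \emph{first run} is on $D$. It starts from $\bB$, with one slot for each agent of load zero. This state is stable, since its types are among $(0,1)$, $(1,0)$ and $(2,0)$. Let $J_D$ be the returned state.
\item The \emph{second run} is on $E$. It starts from $J_D$ on $D$ and from $\bB$ without slots on $N_3$. There is no agent of type $(1,0)$, the agents of $N_3$ have type $(2,0)$ or $(3,0)$, and by Lemma~\ref{lem:groups} no agent of $D$ covers them. So this state is stable. Let $J_E$ be the returned state.
\end{itemize}
By Lemma~\ref{lem:climb}, all earnings are at least $2$ in $J_D$ and in every state of the second run.

The total of $J_E$ may still be too small. The next lemma goes further by reusing assignments that the two runs have visited.
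Let $\bB_E$ be the restriction of $\bB$ to $E$.

\begin{lemma}\label{lem:top}
For every integer $t$ from the total of $J_E$ to $2|E|+\max\{w(J_E),w(\bB_E)\}$, we can compute in polynomial time a fair state of $E$ with total $t$, in which $p_i\ge s_i\ge2$ and $r_i\le k+1$ for all $i$.
\end{lemma}
\begin{proof}
The types in $J_E$ are among $(0,2)$, $(1,1)$, $(2,0)$ and $(3,0)$. We first build a state of total $t$.

\emph{Case 1: $t\le2|E|+w(J_E)$.}
Start from $J_E$ and give one slot each to enough agents of type $(2,0)$. This is possible, since doing so for all of them gives total $2|E|+w(J_E)$.

\emph{Case 2: $t>2|E|+w(J_E)$.}
Extend the assignments of the first run by $\bB$ on $N_3$.
The two runs then form a sequence of assignments from $\bB_E$ to that of $J_E$, along which $w(\cdot)$ drops by at most one per step.
Since $w(J_E)<t-2|E|\le w(\bB_E)$, one of them has $w(\cdot)=t-2|E|$.
Take this assignment, and choose slots so that loads $0,1,2,3$ get types $(0,2)$, $(1,1)$, $(2,1)$, $(3,0)$ respectively. The total is $t$.

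In both cases, while an agent of type $(2,1)$ covers an agent of type $(3,0)$, let the former trade for two items with the latter. Their types become $(4,0)$ and $(1,1)$, so every agent trades at most once.
In the resulting state, $p_i\ge s_i\ge2$ and $r_i\le k+1$ for all $i$. Hence $r_i\le p_j+k-1$ for all $i,j$.

Suppose that $i$ covers $j$ and $r_i>p_j$.
Then $p_j<k+1\le4$, so $j$ has type $(3,0)$ or $(2,0)$.
If $j$ has type $(3,0)$, then $r_i>3$ forces $i$ to have type $(2,1)$, and another trade is possible.
So $j$ has type $(2,0)$. This means that we are in Case 1 and that $j$ is unchanged from $J_E$.
As $r_i>2$, there are three possibilities.
\begin{itemize}
\item Agent $i$ had type $(1,1)$ or $(0,2)$ in $J_E$. This contradicts (S2).
\item Agent $i$ has type $(2,1)$ or $(4,0)$. Then she had type $(2,0)$ in $J_E$, and $i\to j$ is an arc of $J_E$.
\item Agent $i$ got type $(1,1)$ in a trade with an agent $i'\ne j$. Then $i'$ had type $(2,0)$ in $J_E$, and $i'\to i\to j$ is a path of $J_E$.
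\end{itemize}
The last two possibilities contradict Lemma~\ref{lem:climb}. So the state is fair.
\end{proof}

\subsection{Combining the Blocks}

\begin{theorem}\label{thm:three}
For $2\le k\le3$, every $\{1,k\}$-instance admits an EFX and fPO allocation, which can be computed in polynomial time.
\end{theorem}
\begin{proof}
Recall that $w=w(\bB)$. By Lemma~\ref{lem:few} we may assume $m\ge n+w$. Choose the integer $Q\ge2$ with
\[
(Q-1)n+w\le m<Qn+w,
\]
and put $A=(Q-2)k$. Note that $\pi_2(Q)=\pi_3(Q+1)-1=A+2$, and that $A+2\le A+k=(Q-1)k$.

We define five families of configurations.
In Families 1--3 the unraised groups are $N_0,\dots,N_Q$, and the lowest block is $D$.
In Families 4 and 5 the unraised groups are $N_0,\dots,N_{Q+1}$, and the lowest block is $E$.
Every other unraised group is a block by itself.
The state of the lowest block is always lifted by $Q-2$.
In the table, (a), (b) and (c) refer to Corollary~\ref{cor:upper}.
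Within a family, the choices for different blocks and for different raised agents are independent.

\begin{center}\small
\begin{tabular}{clllc}
\toprule
Family&Lowest block&Other blocks $N_b$&Size of a raised agent $i$&$\sigma$\\
\midrule
1&any state of the first run&(a) at level $Q$&$Q$&$Q-1$\\
2&$J_D$&(c) at level $Q$&$Q$&$Q-1$\\
3&$J_D$&$\bB$ lifted by $Q+1-b$&$Q$, or $|B_i|$ if $i\in N_{Q+1}$&$Q$\\
4&any state of the second run&(b) at level $Q+1$&$Q$&$Q-1$\\
5&any state of Lemma~\ref{lem:top}&(a) at level $Q+1$&$Q$ or $Q+1$&$Q$\\
\bottomrule
\end{tabular}
\end{center}
In Family 3, each agent of $N_{Q+1}$ may take either of the sizes $Q$ and $|B_i|$.
By Lemma~\ref{lem:groups}, no arc of $\bB$ leaves $U$, and every raised agent has enough base items for her size. So these are configurations.

\paragraph{Fairness.}
All blocks are in fair states.
The only new case is that of the groups $N_b$ in Family 3. There all agents have the same number of slots and have positive loads differing by at most one, so the state is fair.
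Its earnings lie in $[\pi_b(Q)+k-1,\pi_b(Q)+k]$, so it satisfies the bounds of (c). Its sizes are at least $Q$.

Condition (G1) holds between any two blocks above the lowest, by the bounds of Corollary~\ref{cor:upper} and because $\pi_b(\cdot)$ decreases with $b$.
The remaining bounds are listed below. They follow from that corollary, Lemmas~\ref{lem:climb} and~\ref{lem:top}, and the table of the six types.
\begin{center}\small
\begin{tabular}{cccccc}
\toprule
&\multicolumn{3}{c}{Lowest block}&\multicolumn{2}{c}{Other blocks}\\
\cmidrule(lr){2-4}\cmidrule(lr){5-6}
Family&$p_i\ge$&$r_i\le$&$s_i\ge$&$r_i\le$&$s_i\ge$\\
\midrule
1&$A+1$&$A+k$&$Q-1$&$A+1$&$Q-1$\\
2&$A+2$&$A+k$&$Q$&$A+2$&$Q-1$\\
3&$A+2$&$A+k$&$Q$&$A+2$&$Q$\\
4&$A+2$&$A+k$&$Q-1$&$A+2$&$Q-1$\\
5&$A+2$&$A+k+1$&$Q$&$A+2$&$Q$\\
\bottomrule
\end{tabular}
\end{center}
In each row, the upper bound on $r_i$ for the other blocks equals the lower bound on $p_i$ for the lowest block. This completes (G1).
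Condition (G2) holds with the stated $\sigma$, because $A+2\le A+k=(Q-1)k$ and $A+k+1\le Qk$.

\paragraph{Totals.}
In each family, the possible totals of each block are consecutive integers, and so are the possible sizes of each raised agent.
Hence the totals of a family form an interval of integers.
The largest total of each family equals the smallest total of the next:
\begin{itemize}
\item Between Families 1 and 2, the lowest block is $J_D$ and every other group has total $Q|N_b|$.
\item Between Families 2 and 3, each $N_b$ with $3\le b\le Q$ has total $(Q+1)|N_b|-d_b$, and every raised agent has size $Q$.
\item Between Families 3 and 4, each $N_b$ with $3\le b\le Q+1$ has total $(Q+1)|N_b|-d_b$. For $N_3$ this is the total of $\bB$ lifted by $Q-2$, as at the start of the second run.
\item Between Families 4 and 5, the lowest block is $J_E$, every other unraised group has total $(Q+1)|N_b|$, and every raised agent has size $Q$.
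\end{itemize}
All agents outside $D$ have base load at least two.
So the smallest total in Family 1 is
\[
\sum_{i\in D}\bigl(\max\{1,|B_i|\}+Q-2\bigr)+Q(n-|D|)=(Q-1)n+w,
\]
and the largest total in Family 5 is at least
\[
Q|E|+w(\bB_E)+(Q+1)(n-|E|)=Qn+w.
\]
Therefore some family contains a configuration of total $m$. By Lemma~\ref{lem:glue}, its realizations are EFX and fPO.

To find it, compute the five intervals and choose one that contains $m$.
Starting from the smallest choices in that family, increase the total of one block or the size of one raised agent by one at a time, until the total is $m$.
Each required state is computable in polynomial time.
\end{proof}

The algorithm uses only which items are small for which agents, so its output is EFX for all $k\in[2,3]$ at once.
The EFX conditions of an agent involve only her own costs. Hence the output is also EFX when each agent $i$ has her own ratio $k_i\in[2,3]$. We make no efficiency claim in that setting.

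\section{Hardness and Impossibility Beyond the Threshold}

\subsection{Ratios Larger than Three}

\begin{theorem}\label{thm:hard}
Fix $k>3$ and $1\le\beta<\min\{k/3,\,1+1/k\}$.
It is NP-hard to distinguish $\{1,k\}$-instances that admit an EFX and fPO allocation from those that admit no $\beta$-EFX and PO allocation. In particular, instances of the second kind exist.
\end{theorem}
\begin{proof}
We reduce from \textsc{Exact Cover by 3-Sets}, which is NP-complete~\cite{GJ}.
The input is a universe of $3u$ elements and $v\ge u$ distinct triples of elements. The question is whether $u$ of the triples are pairwise disjoint.

Create one item for each element. For each triple, create a \emph{set agent} whose small items are exactly that triple.
Add $u+1$ \emph{pairs} of agents, each with three new items. These three items are small for both members of the pair and for nobody else, and the members have no other small item.
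Finally, add $2(v-u)+(u+1)$ \emph{common} items that are large for everyone.
Then $n=v+2(u+1)$ and $m=2n+u$.

Suppose that an exact cover exists.
Give its $u$ set agents their triples, and give two common items to each other set agent.
In each pair, give the three items of the pair to one member and a common item to the other.
Every item goes to an agent with minimum cost for it, so the allocation is fPO.
An agent with three items has cost $2$ after a removal, and every bundle costs her at least $3$.
An agent with two common items has cost $k$ after a removal. As the triples are distinct, every bundle contains an item that is large for her.
So the allocation is EFX.

Conversely, let $\bX$ be $\beta$-EFX and PO. We first show that some bundle has at most one item.
Suppose not, and consider a pair. Its members hold at least four items, so one of them, say $i$, holds an item $f$ that is large for her.
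If an item $e$ of the pair were held outside the pair, then exchanging $e$ and $f$ would benefit $i$ and would not harm the other owner.
By PO, the pair therefore holds all three of its items.
If both members held exactly two items, then one would hold a small and a large item while the other held two small items. This requires $k\le2\beta$, which is false.
So every pair holds at least five items. This gives $m\ge2n+u+1$, a contradiction.

Hence some bundle costs at most $k$ to everyone, and $c_i(X_i-e)\le\beta k<k+1$ for all $i$ and $e\in X_i$.
It follows that an agent with at least three items holds no large item, so she holds exactly her three small items.
If she belongs to a pair, then her partner holds only large items, and holds at most one of them because $k>3\beta$.
Thus every pair holds at most four items, and the set agents hold at least $2v+u$ items.
So at least $u$ set agents hold their triples, and these triples form an exact cover.
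\end{proof}

\begin{corollary}\label{cor:approx}
For $k>3$, a $(k/3)$-EFX and fPO allocation of a $\{1,k\}$-instance can be computed in polynomial time.
If $3<k\le(3+\sqrt{21})/2$, then no smaller factor can be guaranteed together with PO.
\end{corollary}
\begin{proof}
Let $c'_i$ be obtained from $c_i$ by replacing $k$ with $3$, and apply Theorem~\ref{thm:three}.
The output is a realization, so by Lemma~\ref{lem:fpo} it is also fPO for the original costs. For $e\in X_i$ we have
\[
c_i(X_i-e)\le\tfrac k3\,c'_i(X_i-e)\le\tfrac k3\,c'_i(X_j)\le\tfrac k3\,c_i(X_j).
\]
In the stated range $k/3\le1+1/k$, so optimality follows from Theorem~\ref{thm:hard}.
\end{proof}

\subsection{General Sets of Cost Values}

\begin{theorem}\label{thm:class}
Let $V\subseteq[0,\infty)$ have at least two elements.
All additive instances with item costs in $V$ admit EFX and fPO allocations if and only if $V=\{a,b\}$ with $a=0<b$ or $0<a<b\le3a$.
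\end{theorem}
\begin{proof}
For two positive values, scale the costs and apply Theorems~\ref{thm:two}, \ref{thm:three} and~\ref{thm:hard}.
For $V=\{0,b\}$ we use the theorem of Tao et al.~\cite{TWYZ} that every additive instance with costs in $\{0,1\}$ has an EFX and PO allocation.
In such an instance, a PO allocation gives every item to an agent with minimum cost for it, so it is fPO.

Now suppose that $V$ contains values $a<b<c$. Counterexamples for particular values appear in~\cite{ALRS,GMQ23,TWYZ}; the following one works for every triple.
Take two agents and three items $x,y,z$, with costs $(a,b,c)$ for agent $1$ and $(b,a,c)$ for agent $2$.
By symmetry, assume that agent $1$ holds $z$.
If she holds another item, then removing it leaves her with cost at least $c>b\ge c_1(X_2)$, which violates EFX.
Otherwise $X_2=\{x,y\}$. Move $x$ to agent $1$ and a $b/c$ fraction of $z$ to agent $2$.
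The cost of agent $2$ is unchanged and that of agent $1$ falls by $b-a$, which violates fPO.
\end{proof}

\section{Conclusion and Open Problems}

For chores with costs in $\{1,k\}$, EFX and PO allocations are guaranteed exactly when $k\le3$.
In that range they can be found in polynomial time, and beyond it their existence is NP-hard to decide.

Three questions remain open.
The first is whether EFX allocations exist for $k>3$ and $n\ge5$ when efficiency is not required.
The second is the best approximation of EFX compatible with PO for $k>(3+\sqrt{21})/2$. We do not know whether the lower bound $1+1/k$ can be attained.
Finally, our three-value example relies on a fractional improvement. It would be interesting to know whether some set of three positive values guarantees EFX together with integral Pareto optimality.

\end{document}
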